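\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{eucal}
\usepackage[margin=3.0cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}

\newcommand{\Geom}{\mathbf{Geom}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\M}{\mathscr M}

\begin{document}

\title[Random Contingency Tables with Uniform Margin]{Short Proofs of the Limit Theorems for Random Contingency Tables with Uniform Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix an integer $C\geq 1$ and choose $X$ uniformly among the $n\times n$ non-negative integer matrices in which every row and column sums to $Cn$. Wu proved, for $C\geq 2$, that the singular values of $n^{-1/2}(X-\EE X)$ follow the quarter-circle law as $n\to\infty$. He also proved convergence of the moments of the entries and an upper bound on the largest entry. We give short proofs of these theorems, and of the asymptotic independence of any $o(n/\log n)$ entries. The proofs use no asymptotic enumeration, no truncation and no concentration inequality for the spectrum.
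\end{abstract}

\maketitle

\section{Introduction.}
A contingency table is a matrix of counts with prescribed row and column totals. For vectors $\mathbf r,\mathbf c\in\mathbb Z_{\geq0}^n$ with the same sum, write
\begin{equation*}
\M(\mathbf r,\mathbf c)=\Big\{A\in\mathbb Z_{\geq 0}^{n\times n}:\ \sum_{j}A_{ij}=r_i\ \text{for all $i$},\ \ \sum_{i}A_{ij}=c_j\ \text{for all $j$}\Big\}
\end{equation*}
and $T(\mathbf r,\mathbf c)=\#\M(\mathbf r,\mathbf c)$. Limit theorems for a uniformly chosen table are usually deduced from strong estimates of $T(\mathbf r,\mathbf c)$. We show that when all margins equal $Cn$, one elementary counting fact can replace these estimates: making the margins more even never decreases the number of tables.

\subsection{Notations.}
\begin{enumerate}
\item The integer $C\geq1$ is fixed, $p=\frac1{1+C}$ and $q=\frac C{1+C}$. Bounds written with $O(\cdot)$ hold for $n\geq 2$, with constants depending only on $C$.
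\item $\Geom(C)$, also denoted by $\gamma$, is the law $\gamma(x)=pq^x$ on $\mathbb Z_{\geq0}$. Its mean is $C$ and its variance is $C(1+C)$.
\item A \textit{cell} is a pair $e=(i,j)$ with $1\leq i,j\leq n$. For a matrix $A$, we write $|A|$ for the sum of its entries, $A_S$ for its restriction to a set $S$ of cells, and $\|A\|_F^2=\sum_eA_e^2$. Inequalities between matrices are entrywise. The matrix $E_e$ has a $1$ in cell $e$ and zeros elsewhere, and $\mathbf u_i$ is the $i$th unit vector.
\item Total variation distance and relative entropy are
\begin{equation*}
\|\mu,\nu\|_{TV}=\frac12\sum_x|\mu(x)-\nu(x)|,\qquad D(\mu\|\nu)=\sum_x\mu(x)\log\frac{\mu(x)}{\nu(x)}.
\end{equation*}
In both, a random variable may stand for its law.
\item If $\sigma_1(A)\leq\ldots\leq\sigma_n(A)$ are the singular values of an $n\times n$ matrix $A$, then $\mu_n^s(A)=\frac1n\sum_i\delta_{\sigma_i(A)}$.
\end{enumerate}

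\subsection{Setup and Main Results.}
Put $\mathbf s=(Cn,\ldots,Cn)\in\mathbb Z^n$. From now on $X$ is uniform on $\M(\mathbf s,\mathbf s)$, and $Y$ is an $n\times n$ matrix with i.i.d.\ $\Geom(C)$ entries. Permuting rows or columns preserves the law of $X$. Hence its entries are identically distributed with mean $C$, and $\EE X=\EE Y$.

We prove all five theorems stated in the introduction of Wu's paper \cite{Wu}. The first two, with the rate $O(n^{-1/2+\varepsilon})$ in the first and for square blocks in the second, are credited there to Dittmer, Lyu and Pak \cite{DLP}.

\begin{Th}[Marginal Distribution]\label{marginal}
$\|X_{11},\Geom(C)\|_{TV}=O\big(\sqrt{(\log n)/n}\big)$.
\end{Th}

\begin{Th}[Joint Distribution]\label{joint}
For every set $S$ of cells,
\begin{equation*}
\|X_S,Y_S\|_{TV}=O\left(\sqrt{\frac{\#S\cdot\log n}{n}}\right).
\end{equation*}
In particular, the distance tends to $0$ for a $k\times k$ block with $k=o\big(\sqrt{n/\log n}\big)$.
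\end{Th}

The remaining three are Wu's results. The first two of them concern large values of the entries, which total variation does not control.

\begin{Th}[Moment Convergence]\label{moments}
For fixed distinct cells $e_1,\ldots,e_L$ and fixed positive integers $\alpha_1,\ldots,\alpha_L$,
\begin{equation*}
\lim_{n\to\infty}\EE\Big[\prod_{k=1}^LX_{e_k}^{\alpha_k}\Big]=\prod_{k=1}^L\EE\big[Y_{11}^{\alpha_k}\big].
\end{equation*}
\end{Th}

Distinctness is implicit in \cite{Wu}; a repeated cell is handled by adding its exponents.

\begin{Th}[Maximum Entry]\label{maximum}
For every fixed $\varepsilon>0$,
\begin{equation*}
\lim_{n\to\infty}\PP\left(\max_eX_e>\frac{\log(q\,n^{2+\varepsilon})}{\log(1/q)}\right)=0.
\end{equation*}
\end{Th}

The last is the theorem in which \cite{Wu} culminates.

\begin{Th}[Limiting Empirical Singular Value Distribution]\label{spectrum}
As $n\to\infty$, the measure $\mu_n^s\big(n^{-1/2}(X-\EE X)\big)$ converges weakly in probability to the law with density
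\begin{equation*}
\frac{\sqrt{4C(1+C)-y^2}}{\pi C(1+C)},\qquad 0\leq y\leq 2\sqrt{C(1+C)}.
\end{equation*}
\end{Th}

All five follow from two estimates,
\begin{equation}\label{two}
D(X\|Y)=O(n\log n)\qquad\text{and}\qquad \EE\binom{X_{11}}{k}\leq C^k\quad\text{for all $n$ and $k$},
\end{equation}
and both estimates follow from the counting fact mentioned above. For Theorem \ref{spectrum}, the first estimate lets us couple $X$ and $Y$ so that on average they differ in $o(n^2)$ cells. The second shows that these cells are too light to move the singular value distribution.

\subsection{Comparison with earlier work and open problems.}
The proofs in \cite{Wu} follow the route that Chatterjee, Diaconis and Sly \cite{CDS} took for doubly stochastic matrices. Theorems \ref{marginal} and \ref{joint} rest there on Barvinok's lower bound for the number of tables \cite{Bar10}. Theorems \ref{moments} and \ref{maximum} rest on a bound for the density of finitely many rows, computed from the asymptotic formula of Canfield and McKay \cite{CM}. For Theorem \ref{spectrum}, the entries are truncated using Theorem \ref{maximum}, and the spectral concentration inequality of Guionnet and Zeitouni \cite{GZ} is transferred from a truncated i.i.d.\ matrix to the table. Lyu and Mukherjee \cite{LM} later treated much more general margins and entry laws, again by transferring spectral concentration from an independent model.

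None of these results is used here. Besides elementary probability, we quote the textbook properties of relative entropy listed in Section \ref{sec2}, the Hoffman--Wielandt inequality, and the Mar\v{c}enko--Pastur theorem for i.i.d.\ entries, which \cite{Wu} also uses.

Several of our ingredients are known, and we reprove them.
\begin{enumerate}
\item The monotonicity of $T$ (Lemma \ref{balance}) was derived by Barvinok \cite[Section 2]{Bar07} from inequalities for Kostka numbers. The reduction to two rows appears in \cite{CDS,Wu}, where it shows that equal margins are extremal.
\item The description of $X$ as a conditioned geometric matrix is in \cite{Bar10}. The pigeonhole step in Lemma \ref{entropy} is in the style of the method of types \cite{CT}.
\item Deducing asymptotic independence from a relative entropy bound is an idea of Csisz\'ar \cite{Cs}. We average over translates as in Shearer's lemma.
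\item The coupling in Lemma \ref{coupling} is Marton's \cite{Ma}. Passing from a transport bound for matrices to one for their spectra is also standard; see for instance \cite{HPU}.
\end{enumerate}
We have not found in the literature the moment inequality in \eqref{two}, which removes the need for enumeration, or the application of Marton's coupling to the spectrum of a random table.

Equality of the margins is essential to our proofs of both estimates in \eqref{two}, and we do not address the questions on unequal margins raised in \cite{DLP,Wu}. It would be interesting to know whether the moment inequality has an analogue there.

\section{Proof of Theorems \ref{marginal} and \ref{joint}.}\label{sec2}
We start with the counting fact.

\begin{Lemma}\label{balance}
If $r_i>r_j$, then $T(\mathbf r,\mathbf c)\leq T(\mathbf r-\mathbf u_i+\mathbf u_j,\mathbf c)$. By transposition, the same holds for the column margin.
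\end{Lemma}

\begin{proof}
Fill in all rows other than $i$ and $j$, with their prescribed sums. It suffices to compare the numbers of completions of this filling. Let $a_\ell$ be the amount that column $\ell$ still lacks. We may assume that every $a_\ell\geq0$, since otherwise there are no completions. A completion splits each $a_\ell$ between rows $i$ and $j$. The two resulting row sums add up to $r_i+r_j$, so they are determined by their difference. Put
\begin{equation*}
\chi_a=t^{-a}+t^{-a+2}+\ldots+t^{a}=\frac{t^{a+1}-t^{-a-1}}{t-t^{-1}}.
\end{equation*}
The number of splittings with difference $d$ is the coefficient of $t^d$ in $\chi_{a_1}\cdots\chi_{a_n}$. The identity $\chi_a\chi_b=\chi_{a+b}+\chi_{a-1}\chi_{b-1}$ for $a,b\geq1$ iterates to the Clebsch--Gordan rule
\begin{equation*}
\chi_a\chi_b=\chi_{a+b}+\chi_{a+b-2}+\ldots+\chi_{|a-b|}.
\end{equation*}
Hence $\chi_{a_1}\cdots\chi_{a_n}$ is a sum of terms $\chi_a$. For $d=r_i-r_j\geq1$ we have $|d-2|\leq d$, so each $\chi_a$ that contains $t^d$ also contains $t^{d-2}$. This is the required comparison.
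\end{proof}

The first estimate in \eqref{two} now follows from the pigeonhole principle.

\begin{Lemma}\label{entropy}
$D(X\|Y)=-\log\PP\big(Y\in\M(\mathbf s,\mathbf s)\big)=O(n\log n)$.
\end{Lemma}

\begin{proof}
The probability $\PP(Y=A)=p^{n^2}q^{|A|}$ depends only on $|A|$. So $X$ has the law of $Y$ conditioned on $\M(\mathbf s,\mathbf s)$, which gives the first equality.

Let $N=Cn^2$. If $\mathbf r\neq\mathbf s$ has sum $N$, then $r_i>Cn>r_j$ for some $i,j$, and Lemma \ref{balance} moves $\mathbf r$ closer to $\mathbf s$ without decreasing $T$. Repeating this for rows and for columns gives $T(\mathbf r,\mathbf c)\leq T(\mathbf s,\mathbf s)$ for all margins with sum $N$. There are at most $(N+1)^{2n}$ such pairs $(\mathbf r,\mathbf c)$, so
\begin{equation*}
\PP\big(Y\in\M(\mathbf s,\mathbf s)\big)\geq(N+1)^{-2n}\,\PP(|Y|=N).
\end{equation*}
Finally, with $K=N+n^2$,
\begin{equation*}
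\PP(|Y|=N)=\binom{K-1}{N}q^Np^{K-N}=p\binom KNq^Np^{K-N}\geq\frac p{K+1},
\end{equation*}
because $N=qK$ is the most likely of the $K+1$ values of a Binomial$(K,q)$ variable.
\end{proof}

We use three standard properties of relative entropy \cite{CT}. The first is Pinsker's inequality $\|\mu,\nu\|_{TV}^2\leq\frac12D(\mu\|\nu)$, and the second is convexity of $\mu\mapsto D(\mu\|\nu)$. The third is the chain rule, in the following form. Order the cells lexicographically. For $e\in S$, let $\nu_e^S$ be the conditional law of $X_e$ given the entries of $X$ in the earlier cells of $S$. Then
\begin{equation}\label{chainS}
D(X_S\|Y_S)=\sum_{e\in S}\EE\, D(\nu_e^S\|\gamma).
\end{equation}
When $S$ consists of all cells, write $\nu_e$ for $\nu_e^S$ and $d_e=\EE\, D(\nu_e\|\gamma)$. Lemma \ref{entropy} then reads
\begin{equation}\label{chain}
\sum_ed_e=O(n\log n).
\end{equation}

\begin{proof}[Proof of Theorems \ref{marginal} and \ref{joint}]
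The law $\nu_e^S$ is a conditional expectation of $\nu_e$. By \eqref{chainS} and convexity,
\begin{equation*}
D(X_S\|Y_S)\leq\sum_{e\in S}d_e.
\end{equation*}
Average this inequality over the $n^2$ translates $S+(a,b)$, with indices taken modulo $n$. By symmetry the left side is the same for all translates, and each cell is covered exactly $\#S$ times. With Pinsker's inequality and \eqref{chain}, we get
\begin{equation*}
2\|X_S,Y_S\|_{TV}^2\leq D(X_S\|Y_S)\leq\frac{\#S}{n^2}\sum_ed_e=O\Big(\frac{\#S\cdot\log n}n\Big).
\end{equation*}
This is Theorem \ref{joint}, and the case $S=\{(1,1)\}$ is Theorem \ref{marginal}.
\end{proof}

\section{Convergence of Moments.}
In this section we prove the second estimate in \eqref{two}. The point is that a demand for $m$ units is least likely to be met when all of them are demanded from one cell.

\begin{Lemma}\label{spread}
For every $V\in\mathbb Z_{\geq0}^{n\times n}$, we have $\PP(X_{11}\geq|V|)\leq\PP(X\geq V)$.
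\end{Lemma}

\begin{proof}
Let $m=|V|$. We may assume $m\leq Cn$, since otherwise the left side is $0$. Let $\mathbf v$ and $\mathbf v'$ be the row and column margins of $V$. Subtracting $mE_{(1,1)}$, respectively $V$, from the table shows that
\begin{equation*}
\PP(X_{11}\geq m)=\frac{T(\mathbf s-m\mathbf u_1,\mathbf s-m\mathbf u_1)}{T(\mathbf s,\mathbf s)},\qquad
\PP(X\geq V)=\frac{T(\mathbf s-\mathbf v,\mathbf s-\mathbf v')}{T(\mathbf s,\mathbf s)}.
\end{equation*}
After permuting the rows and columns of $V$, we may assume that $v_1$ and $v_1'$ are the largest coordinates of $\mathbf v$ and $\mathbf v'$.

Start from $\mathbf w=m\mathbf u_1$ and move units one at a time from the first coordinate to a coordinate $j$ with $w_j<v_j$, until $\mathbf w=\mathbf v$. Before each move, $w_1>v_1\geq v_j>w_j$. Thus each move takes a unit from a larger coordinate of $\mathbf s-\mathbf w$ and gives it to a smaller one. By Lemma \ref{balance}, replacing the row margin $\mathbf s-m\mathbf u_1$ by $\mathbf s-\mathbf v$ does not decrease $T$. The same argument replaces the column margin by $\mathbf s-\mathbf v'$.
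\end{proof}

\begin{Prop}\label{binomial}
For all $n\geq1$ and $k\geq0$,
\begin{equation*}
\EE\binom{X_{11}}k\leq\binom{Cn^2}{k}\Big/\binom{n^2+k-1}{k}\leq C^k.
\end{equation*}
\end{Prop}

\begin{proof}
The case $k=0$ is trivial, so let $k\geq 1$. Taking partial sums shows that $\binom xv$ counts the $v$-tuples of positive integers with sum at most $x$. Let $V\in\mathbb Z_{\geq0}^{n\times n}$ have $|V|=k$, and let $e_1,\ldots,e_k$ be a list in which each cell $e$ occurs $V_e$ times. Then $\prod_e\binom{X_e}{V_e}$ counts the tuples $a\in\mathbb Z_{>0}^k$ with $X\geq\sum_\ell a_\ell E_{e_\ell}$. By Lemma \ref{spread},
\begin{align*}
\EE\prod_e\binom{X_e}{V_e}&=\sum_{a\in\mathbb Z_{>0}^k}\PP\Big(X\geq\sum_{\ell}a_\ell E_{e_\ell}\Big)\\
&\geq\sum_{a\in\mathbb Z_{>0}^k}\PP\Big(X_{11}\geq\sum_\ell a_\ell\Big)=\EE\binom{X_{11}}k.
\end{align*}
Now sum over the $\binom{n^2+k-1}k$ choices of $V$. By Vandermonde's identity the left sides add up to $\EE\binom{|X|}k=\binom{Cn^2}k$, which proves the first inequality. The second holds because the quotient equals $\prod_{\ell=0}^{k-1}\frac{Cn^2-\ell}{n^2+\ell}$ when $k\leq Cn^2$, and vanishes otherwise.
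\end{proof}

For $1\leq z<1/q=1+1/C$, the binomial theorem now gives
\begin{equation}\label{mgf}
\EE\, z^{X_{11}}=\sum_{k\geq0}(z-1)^k\,\EE\binom{X_{11}}k\leq\frac1{1-C(z-1)}.
\end{equation}
The right side is exactly $\EE\,z^{Y_{11}}$. In particular, each moment of $X_{11}$ is bounded uniformly in $n$.

\begin{proof}[Proof of Theorem \ref{moments}]
By Theorem \ref{joint}, $Z_n=\prod_kX_{e_k}^{\alpha_k}$ converges in distribution to $\prod_kY_{e_k}^{\alpha_k}$. With $\alpha=\sum_k\alpha_k$ we have $Z_n^2\leq\sum_kX_{e_k}^{2\alpha}$, so $\sup_n\EE Z_n^2<\infty$ by \eqref{mgf}. Hence the $Z_n$ are uniformly integrable, and their means converge to the mean of the limit.
\end{proof}

\section{Maximum Entry.}
The bound \eqref{mgf} holds for all $z$ up to the radius of convergence for $\Geom(C)$. It therefore gives the same threshold as for independent entries.

\begin{proof}[Proof of Theorem \ref{maximum}]
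Let $t_n=\log(q\,n^{2+\varepsilon})/\log(1/q)$. Fix $\theta$ with $\frac2{2+\varepsilon}<\theta<1$ and put $z=q^{-\theta}$. The union bound, Markov's inequality and \eqref{mgf} give
\begin{equation*}
\PP\big(\max_eX_e>t_n\big)\leq n^2z^{-t_n}\,\EE\, z^{X_{11}}\leq\frac{n^2\,(q\,n^{2+\varepsilon})^{-\theta}}{1-C(z-1)}\longrightarrow0.\qedhere
\end{equation*}
\end{proof}

\section{Empirical Singular Value Distribution.}
From the previous sections we need only \eqref{chain} and the bound $\EE X_{11}^4=O(1)$.

\begin{Lemma}\label{coupling}
The matrices $X$ and $Y$ can be coupled so that $\EE\|X-Y\|_F^2=o(n^2)$.
\end{Lemma}

\begin{proof}
Generate the pairs $(X_e,Y_e)$ in lexicographic order. Given the earlier pairs, draw $(X_e,Y_e)$ from a maximal coupling of $\nu_e$ and $\gamma$, so that $X_e\neq Y_e$ with conditional probability $\|\nu_e,\gamma\|_{TV}$. Since $\nu_e$ depends only on the earlier entries of $X$, and $\gamma$ does not depend on the past at all, both matrices have the correct law. By the inequalities of Pinsker, Jensen and Cauchy--Schwarz, and by \eqref{chain},
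\begin{equation*}
\sum_e\PP(X_e\neq Y_e)=\sum_e\EE\|\nu_e,\gamma\|_{TV}\leq\sum_e\sqrt{d_e}\leq n\Big(\sum_ed_e\Big)^{1/2}=o(n^2).
\end{equation*}
Also $\EE(X_e-Y_e)^4\leq\EE X_{11}^4+\EE Y_{11}^4=O(1)$, as the entries are non-negative. A second use of Cauchy--Schwarz gives
\begin{equation*}
\EE\|X-Y\|_F^2\leq\Big(\sum_e\EE(X_e-Y_e)^4\Big)^{1/2}\Big(\sum_e\PP(X_e\neq Y_e)\Big)^{1/2}=o(n^2).\qedhere
\end{equation*}
\end{proof}

We recall two classical facts.
\begin{enumerate}
\item (Hoffman--Wielandt \cite{HW}.) For real $n\times n$ matrices $A$ and $B$,
\begin{equation}\label{HW}
\sum_{i=1}^n\big(\sigma_i(A)-\sigma_i(B)\big)^2\leq\|A-B\|_F^2.
\end{equation}
This is the inequality for the eigenvalues of symmetric matrices, applied to
$\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right)$.
\item (Mar\v{c}enko--Pastur \cite{MP}; see \cite[Chapter 3]{BS}.) Let $G$ be an $n\times n$ matrix whose entries are i.i.d.\ with a fixed real law of mean $0$ and variance $\tau^2\in(0,\infty)$. Then $\mu_n^s(n^{-1/2}G)$ converges weakly in probability to the law with density $\sqrt{4\tau^2-y^2}/(\pi\tau^2)$ on $[0,2\tau]$.
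\end{enumerate}

\begin{proof}[Proof of Theorem \ref{spectrum}]
Couple $X$ and $Y$ as in Lemma \ref{coupling}, and set
\begin{equation*}
A=n^{-1/2}(X-\EE X),\qquad B=n^{-1/2}(Y-\EE Y).
\end{equation*}
Since $\EE X=\EE Y$, we have $A-B=n^{-1/2}(X-Y)$. For a bounded $1$-Lipschitz function $f$, Cauchy--Schwarz and \eqref{HW} give
\begin{equation*}
\left|\int f\,d\mu_n^s(A)-\int f\,d\mu_n^s(B)\right|\leq\frac1n\sum_{i=1}^n|\sigma_i(A)-\sigma_i(B)|\leq\frac{\|X-Y\|_F}{n}.
\end{equation*}
The right side tends to $0$ in probability by Lemma \ref{coupling}. By the Mar\v{c}enko--Pastur theorem with $\tau^2=C(1+C)$, the measure $\mu_n^s(B)$ converges weakly in probability to the stated law. Bounded Lipschitz functions determine weak convergence, so $\mu_n^s(A)$ has the same limit.
\end{proof}

\end{document}
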